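\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\both}{\ensuremath{\frac{\text{EF1}}{\text{inter-EF1}}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Delegated Fair Division with Personalized Bivalued Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In delegated fair division, indivisible goods are allocated to agents who are grouped into equally sized centers. The aim is envy-freeness up to one good (EF1) both among all agents and among the centers. Deligkas, Fasoulakis, Ioannidis, Mancho and Markakis achieved this for agents with binary valuations and centers with \emph{bundle-based} valuations, where a center evaluates the bundles of another center by matching them optimally to its own agents. We prove that, for such centers, the same guarantee holds whenever each agent is additive and uses at most two values, which may differ from agent to agent. The allocation can be computed in polynomial time if the agents of each center share their two values, or if the number of centers is constant. For \emph{item-based} centers the existence statement is false, even if any fixed number of goods may be removed at both levels. For arbitrary additive agents and bundle-based centers, we obtain EF1 among the agents together with $1/2$-EF1 among the centers, and exact EF1 at both levels when centers have at most two agents.
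\end{abstract}

\section{Introduction}

Resources often reach people through organizations. Donated food passes through food banks, and research equipment passes through departments. An allocation can then be challenged at two levels: an individual may prefer what another individual received, and an organization may find that the share of another organization would have served its members better.

Deligkas et al.~\cite{DFIMM26} formalized this situation as \emph{delegated fair division}. The organizations are called \emph{centers}, and each center cares about the total value of its agents. In the bundle-based version of the model, a center looks at the bundles held in another center and asks how much welfare it could create by handing them to its own agents. If the agents are EF1, then the envy of a center vanishes once a good is removed from \emph{every} bundle of the other center. The difficulty is to make do with a single good in total.

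The main theorem of~\cite{DFIMM26} accomplishes this when every agent values every good at $0$ or $1$. That paper also considers bivalued agents, but for bundle-based centers it settles only the binary case. Its proof counts goods: each good goes to an agent who likes it, so the value of a center is the number of goods it holds. Counting no longer suffices if unwanted goods have positive value, or if some agents gain more than others from the goods they like. In this paper we allow both.

\subsection{Contribution}

We call an additive valuation \emph{personalized bivalued} if agent $a$ values each good at either $l_a$ or $h_a$, where $0\le l_a\le h_a$ are arbitrary and may depend on $a$. As in~\cite{DFIMM26}, all centers have the same number of agents.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:prices}, states that for personalized bivalued agents and bundle-based centers there is always a complete allocation that is EF1 among all agents and EF1 among the centers. This holds whether a center measures its own share by realized or by potential welfare, and the sizes of the agents' bundles differ by at most one. The proof uses prices and a fixed-point theorem. It yields a polynomial-time algorithm when the number of centers is constant.

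For \emph{center-specific} bivalued agents, who share their two values within each center, Section~\ref{sec:matroid} gives a polynomial-time algorithm for any number of centers (Theorem~\ref{thm:specific}). This is the class of bivalued preferences introduced in~\cite{DFIMM26}, and it contains the binary case.

The restriction to bundle-based centers is necessary in our main result. If centers may break up bundles when they evaluate them, then for every constant $c$ there is a personalized bivalued instance in which envy-freeness up to $c$ goods cannot hold at both levels (Theorem~\ref{thm:item}). Existence for personalized bivalued agents is thus decided in all four variants of the model.

Finally, as a warm-up, Section~\ref{sec:warm} treats arbitrary additive agents and bundle-based centers. We compute an allocation that is EF1 among the agents and $1/2$-EF1 among the centers, and is exactly EF1 at both levels if centers have at most two agents. We do not resolve exact existence for arbitrary additive agents in larger centers.

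\subsection{Related work}

The closest work is~\cite{DFIMM26}. Besides the binary theorem, it obtains EF1 at both levels in three of the four variants when the agents of each center rank the goods identically. For bivalued agents, it gives an algorithm for item-based potential valuations in the center-specific case, and a counterexample for item-based realized valuations. Our Theorem~\ref{thm:item} shows that the former cannot be extended to personalized values.

Scarlett, Teh and Zick~\cite{STZ23} combine individual and group envy-freeness for groups that evaluate foreign goods by averaging over their members. Lucet et al.\ study deeper hierarchies with matroid-rank~\cite{LBBM25} and additive~\cite{LBBM26} agents. In their envy notions, a node evaluates the set of goods of a sibling and disregards how it is bundled. Envy between groups with matching valuations, where each agent receives at most one good, was studied by Benabbou et al.~\cite{BCEZ19}.

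As observed in~\cite{DFIMM26}, the case of one good per agent is related to balanced EF1 allocations in the classic model. Cookson et al.~\cite{CRDS26} prove that these exist for monotone valuations when the valuations are identical or the number of agents is a prime power, and they announce further results in an addendum. Kawase and Mahara~\cite{KM26} compute balanced, EF1 and efficient allocations for personalized bivalued agents. These theorems concern a single level of agents.

We build on several known ideas. Transfer paths underlie Yankee Swap~\cite{VZ23} and its bilevel version~\cite{DFIMM26}, and Lemma~\ref{lem:levels} is a capped form of the load decomposition of optimal semi-matchings~\cite{HLLT06}. Running two phases with opposite priorities is the idea of Double Round-Robin~\cite{ACIW22}. Certifying EF1 by prices is due to Barman, Krishnamurthy and Vaish~\cite{BKV18}. Igarashi and Meunier~\cite{IM25} select welfare weights for a perturbed instance by a fixed-point argument, and Mahara~\cite{M25} does so by comparing spending; Section~\ref{sec:prices} follows this approach. What we add is a reduction of the two-level problem to two binary decisions per agent, and a method for rounding these decisions even though they complement each other.

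\section{Model and preliminaries}\label{sec:prelims}

There are $k$ centers $C_1,\dots,C_k$ and a set $M$ of $m$ goods. Center $C_j$ has a set $N_j$ of $n$ agents, and $N$ is the set of all $kn$ agents. Each agent $a$ has a nonnegative additive valuation $v_a$. An \emph{allocation} is a partition of $M$ into possibly empty bundles $(A_a)_{a\in N}$. It is \emph{balanced} if the bundle sizes differ by at most one. The \emph{bundling} of $C_j$ is $B_j=(A_b)_{b\in N_j}$, its set of goods is $G_j$, and $B_j\setminus g$ denotes $B_j$ with the good $g$ deleted. In statements about running time, values are rational.

The \emph{realized value} of $C_i$ is $W_i=\sum_{a\in N_i}v_a(A_a)$. The \emph{bundle-based potential value} of $C_i$ for $B_j$ is
\[
v_{C_i}(B_j)=\max_{\mu}\sum_{a\in N_i}v_a(A_{\mu(a)}),
\]
where $\mu$ ranges over the bijections from $N_i$ to $N_j$. The \emph{item-based potential value} is instead $\sum_{g\in G_j}\max_{a\in N_i}v_a(g)$. A center evaluates other centers by one of these two potential values. It evaluates itself either by the same potential value or by $W_i$. This gives the four variants of~\cite{DFIMM26}: bundle-based or item-based, and potential or realized. Since $W_i$ is at most either potential value of $B_i$, it suffices to prove positive results for the realized variant and negative results for the potential variant.

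A personalized bivalued valuation can be written as
\[
v_a(X)=l_a|X|+d_a|X\cap H_a|,\qquad l_a\ge0,\quad d_a=h_a-l_a\ge 0,
\]
where $H_a$ is the set of goods worth more than $l_a$. We say that $a$ \emph{likes} the goods of $H_a$. The valuations are \emph{center-specific} if $l_a$ and $d_a$ depend only on the center of $a$.

We use standard facts about matroids~\cite{S03}, and write $Y+c$ and $Y-c$ for adding and deleting an element. If $Y$ is independent and $Y+c$ is dependent, then $Y+c$ contains a unique circuit, denoted $Z(c,Y)$. An element $b\in Y$ lies in $Z(c,Y)$ exactly when $Y-b+c$ is independent. The indicator of a statement is written $\ind{\cdot}$.

\subsection{Envy-based fairness concepts}

\begin{definition}
An allocation is \emph{inter-EF1} if, for all $a,b\in N$ with $A_b\neq\emptyset$, some $g\in A_b$ satisfies $v_a(A_a)\ge v_a(A_b\setminus\{g\})$. It is \emph{EF1 for the centers} if, for all $i\ne j$ with $G_j\ne\emptyset$, there is $g\in G_j$ such that $C_i$ values its own bundling at least as much as $B_j\setminus g$. An allocation with both properties is \both.
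\end{definition}

For $1/2$-EF1, the own value needs to be only half of the value of $B_j\setminus g$. For EF$c$ and inter-EF$c$, up to $c$ goods may be deleted. All these properties are preserved when we discard goods that everyone values at zero, so we may freely add such \emph{dummy} goods.

\section{Warm up: Arbitrary additive valuations}\label{sec:warm}

We modify the Horizontal Round-Robin algorithm of~\cite{DFIMM26} in two ways. Each center orders its agents greedily, a rule also used in~\cite{STZ23}, and the order of the centers is reversed after the first pass.

Add dummy goods so that $m$ is a positive multiple of $kn$. The first round consists of $n$ passes over the centers. The first pass visits $C_1,\dots,C_k$, and each later pass visits $C_k,\dots,C_1$. A visited center selects one of its agents $a$ who has no good yet and a remaining good $g$, so as to maximize $v_a(g)$, and gives $g$ to $a$. This orders all $kn$ agents. In every later round, the agents pick a favorite remaining good in this same order.

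\begin{theorem}\label{thm:additive}
For additive agents and bundle-based (realized or potential) centers, an allocation that is inter-EF1 and $1/2$-EF1 for the centers can be computed in polynomial time. If $n\le2$, it is \both.
\end{theorem}

\begin{proof}
Let $g_b$ be the first good of agent $b$. The algorithm is a run of Round-Robin. Hence no agent envies a later agent, and $v_a(A_b\setminus\{g_b\})\le v_a(A_a)$ for all $a,b$. This gives inter-EF1.

Fix $i\ne j$, and list the agents of $C_i$ and $C_j$ in picking order as $a_1,\dots,a_n$ and $b_1,\dots,b_n$. The numbers $\alpha_t=v_{a_t}(g_{a_t})$ are nonincreasing, by the greedy rule, and their sum is at most $W_i$. It suffices to prove
\begin{equation}\label{eq:greedy}
v_{C_i}(B_j\setminus g_{b_1})\le W_i+\sum_{t=1}^{n-2}\alpha_t .
\end{equation}
Fix a matching of $N_i$ to the bundles of $B_j\setminus g_{b_1}$. If $a_s$ is matched to the bundle of $b_t$, let $e_t$ be her value for it minus $v_{a_s}(A_{a_s})$. We have $e_1\le0$. For $t\ge2$ we have $e_t\le v_{a_s}(g_{b_t})$, and $e_t\le0$ if $a_s$ precedes $b_t$.

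If $j<i$, the order is $b_1,a_1,a_2,b_2,\dots,a_n,b_n$. Then $e_t>0$ requires $s>t$. In that case the pair $(a_s,g_{b_t})$ was available when $a_t$ was selected, so $e_t\le\alpha_t$. Thus $\sum_te_t\le\sum_{t=2}^{n-1}\alpha_t$.

If $i<j$, the order is $a_1,b_1,b_2,a_2,\dots,b_n,a_n$. Now $e_t>0$ requires $s\ge t$, and then $e_t\le\alpha_{t-1}$. If $e_t\le 0$ for some $t\ge2$, we get $\sum_te_t\le\sum_{t=1}^{n-2}\alpha_t$. Otherwise $a_t$ is matched to $b_t$ for every $t$. As $a_1$ picks before $b_1$ in every round, we then have $e_1\le-\alpha_1$, and so $\sum_te_t\le\sum_{t=2}^{n-1}\alpha_t$. In all cases \eqref{eq:greedy} follows.
\end{proof}

\section{Inter-fairness via matroid exchanges: Agents with center-specific bivalued preferences}\label{sec:matroid}

We first describe a family of inter-EF1 allocations in which only two binary decisions remain for each agent. The description depends only on the sets $H_a$, and we use it again in Section~\ref{sec:prices}. Throughout both sections, write
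\[
m=q\cdot kn+r,\qquad 0\le r<kn .
\]

\subsection{Levels, plans, and their realizations}

\begin{lemma}\label{lem:levels}
In polynomial time one can compute \emph{levels} $x_a\in\{0,\dots,q\}$, a partition $M_0,\dots,M_q$ of $M$, and disjoint sets $K^*_a\subseteq H_a\cap M_{x_a}$ such that
\begin{enumerate}
\item[(a)] $H_a\subseteq M_0\cup\dots\cup M_{x_a}$ for every agent $a$;
\item[(b)] $|K^*_a|\in\{x_a,x_a+1\}$ for every agent $a$, and the sets $K^*_a$ cover $M\setminus M_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Maintain disjoint sets $K^*_a\subseteq H_a$ of size at most $q$, initially empty. Draw an arc $a\to b$ if $a$ likes a good of $K^*_b$; every agent reaches herself. To \emph{shift} along a simple path, let each agent except the last take a good she likes from the next one. Apply the following operations while possible.
\begin{enumerate}
\item If $|K^*_c|<q$ and $c$ reaches an agent $b$ who likes an unassigned good, shift along a path from $c$ to $b$ and give that good to $b$.
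\item If $c$ reaches $b$ and $|K^*_b|\ge|K^*_c|+2$, shift along a path from $c$ to $b$.
\end{enumerate}
Both decrease $\sum_a(q-|K^*_a|)^2$, so there are at most $m^2$ operations.

At the end, let $x_a$ be the minimum of $|K^*_c|$ over the agents $c$ that reach $a$. Put the goods of $K^*_a$ in $M_{x_a}$ and the unassigned goods in $M_q$. Part (b) holds because the second operation does not apply. For (a), let $g\in H_a$. If $g\in K^*_b$, then $a\to b$ and so $x_b\le x_a$. If $g$ is unassigned, then $x_a=q$ because the first operation does not apply.
\end{proof}

Let $T=\{a:x_a=q\}$ be the set of \emph{top} agents, and let $L=N\setminus T$. Call $Y\subseteq N$ \emph{independent} if there are disjoint sets
\[
K_a\subseteq H_a\cap M_{x_a}\quad\text{with}\quad |K_a|=x_a+\ind{a\in Y}\qquad(a\in N).
\]
Such a family is a \emph{witness} for $Y$. The independent sets form a matroid on $N$. Indeed, take the transversal matroid with $x_a+1$ copies of each agent $a$, all adjacent to $H_a\cap M_{x_a}$, and contract $x_a$ copies of each agent. The contracted set is independent by Lemma~\ref{lem:levels}. Independence can be tested by bipartite matching.

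Agents of $L$ and of $T$ use different goods, so the matroid is the direct sum of its restrictions to $L$ and $T$. By Lemma~\ref{lem:levels}(b), its rank function satisfies $\rk(L)=|M\setminus M_q|-\sum_{a\in L}x_a$. Hence, if $Y\cap L$ is a base of $L$, every witness for $Y$ covers $M\setminus M_q$.

\begin{definition}[Plan, realization]
A \emph{plan} is a pair $(Y,S)$ of sets of agents such that $Y$ is independent, $Y\cap L$ is a base of $L$, $Y\cap T\subseteq S$, and $|S|=r$. Write $y_a=\ind{a\in Y}$ and $s_a=\ind{a\in S}$. A \emph{realization} of the plan is an allocation with $K_a\subseteq A_a$ and $|A_a|=q+s_a$ for all $a$, where $(K_a)$ is a witness for $Y$.
\end{definition}

Thus $S$ says who receives one more good, and $Y$ says who is promised one more liked good. Every plan has a realization, computable in polynomial time, because $|K_a|\le q+s_a$ and $\sum_a(q+s_a)=m$. The goods outside the witness all lie in $M_q$. In a realization, we say that $b$ \emph{attracts} $a$ if $|A_b\cap H_a|>x_a$.

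\begin{lemma}\label{lem:realization}
Every realization of a plan $(Y,S)$ has the following properties.
\begin{enumerate}
\item[(a)] From each nonempty $A_b$ one can delete a good so that the resulting set $A_b^-$ satisfies $|A_b^-|\le q$ and $|A_b^-\cap H_a|\le x_a$ for all $a$. Consequently, $|A_b\cap H_a|\le x_a+1$, and the allocation is inter-EF1.
\item[(b)] If $b$ attracts a top agent, then $b\in S$.
\item[(c)] If $b$ attracts an agent of a circuit $Z(c,Y)$, then $b\in Y\cap Z(c,Y)$.
\end{enumerate}
\end{lemma}

We put $A_b^-=\emptyset$ when $A_b=\emptyset$.

\begin{proof}
We first note a consequence of Lemma~\ref{lem:levels}(a):
\begin{equation}\label{eq:lower}
\text{if $a\in L$ and $A_b\cap H_a\neq\emptyset$, then $A_b\cap H_a\subseteq K_b$ and $x_b\le x_a$.}
\end{equation}

(a) Delete a good of $K_b$ if there is one, and any good otherwise. At most $q$ goods remain, which proves the claim for $a\in T$. At most $x_b$ goods of $K_b$ remain, which by \eqref{eq:lower} proves it for $a\in L$. It follows that $v_a(A_b^-)\le ql_a+x_ad_a\le v_a(A_a)$.

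(b) The bundle $A_b$ has more than $q$ goods.

(c) Draw an arc $a\to a'$ if $K_{a'}$ meets $H_a\cap M_{x_a}$, and let $R$ be the set of agents reachable from $c$. No agent of $R$ likes a good of her own level that is outside the witness, since otherwise a shift would show that $Y+c$ is independent. Therefore
\begin{equation}\label{eq:closed}
H_a\cap M_{x_a}\subseteq\bigcup_{e\in R}K_e\qquad\text{for all }a\in R.
\end{equation}
By counting goods in \eqref{eq:closed}, the set $(R\cap Y)+c$ is dependent. For each $e\in R\cap Y$, shifting along a path from $c$ to $e$ shows that $Y-e+c$ is independent. Hence $Z(c,Y)=(R\cap Y)+c$.

Now let $b$ attract $a\in Z(c,Y)\subseteq R$. If $a\in L$, then \eqref{eq:lower} gives $x_a+1\le|K_b\cap H_a|\le x_b+y_b$ and $x_b\le x_a$. So $x_b=x_a$, $b\in Y$ and $a\to b$. If $a\in T$, then $A_b$ consists of $q+1$ goods, all liked by $a$. By \eqref{eq:closed}, none of them is outside the witness. So $|K_b|=q+1$, and again $x_b=x_a$, $b\in Y$ and $a\to b$. In both cases $b\in R\cap Y$.
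\end{proof}

\subsection{Two phases with opposite priorities}

\begin{theorem}\label{thm:specific}
For center-specific bivalued agents and bundle-based (realized or potential) centers, a balanced \both\ allocation can be computed in polynomial time. In this allocation, the numbers of goods held by the centers also differ by at most one.
\end{theorem}

The algorithm chooses $Y\cap T$ and $Y\cap L$ separately, using the next lemma.

\begin{lemma}\label{lem:priority}
Let $E\in\{L,T\}$, let $\prec$ be a linear order on the centers, and let $\sigma_1,\dots,\sigma_k$ be nonnegative integers with $\sigma_j\le\sigma_i+\ind{j\prec i}$ for all $i\ne j$. In polynomial time one can find a largest independent set $Y_E\subseteq E$ subject to $|Y_E\cap N_j|\le\sigma_j$ for all $j$, with the following property.

Take any realization of a plan with $Y\cap E=Y_E$ in which, for each $j$, at most $\sigma_j$ agents of $N_j$ attract an agent of $E$. Then for all $i\ne j$ there is $D\subseteq N_j$ with $|D|\le\ind{j\prec i}$ such that, for every bijection $\mu:N_i\to N_j$,
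\begin{equation}\label{eq:priority}
\bigl|\{a\in E\cap N_i:\ \mu(a)\notin D\text{ and }\mu(a)\text{ attracts }a\}\bigr|\le|Y_E\cap N_i| .
\end{equation}
\end{lemma}

\begin{proof}
By the matroid intersection theorem~\cite{S03}, the largest possible size of $Y_E$ equals
\[
\min_{F\subseteq E}\Bigl(\rk(F)+\sum_j\min\{\sigma_j,\,|(E\setminus F)\cap N_j|\}\Bigr),
\]
and a largest $Y_E$ and a minimizer $F$ can be found in polynomial time. While some $e\in F$ has $\rk(F-e)<\rk(F)$, delete it from $F$. The set $F$ remains a minimizer.

For every largest $Y_E$, equality in the formula implies that $Y_E\cap F$ is a base of $F$ and that $|(Y_E\setminus F)\cap N_j|=\min\{\sigma_j,|(E\setminus F)\cap N_j|\}$. Call $C_i$ \emph{unsaturated} if $|Y_E\cap N_i|<\sigma_i$. We obtain two facts.
\begin{enumerate}
\item[(i)] If $C_i$ is unsaturated, then $(E\setminus F)\cap N_i\subseteq Y_E$.
\item[(ii)] $F$ is the union of the circuits $Z(c,Y_E)$ with $c\in F\setminus Y_E$. Indeed, these circuits lie in $F$. If $e\in Y_E\cap F$ were in none of them, then $(Y_E\cap F)-e$ would span $F-e$, and $e$ would have been deleted.
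\end{enumerate}

Put $f_j=|Y_E\cap F\cap N_j|$. Suppose that $C_i$ is unsaturated, $a\in(E\cap N_i)\setminus Y_E$, and $b\in Z(a,Y_E)\cap N_j$ for some $j\neq i$ with $f_j>f_i+\ind{j\prec i}$. By (i) and (ii), this circuit exists and $a,b\in F$. Replace $Y_E$ by $Y_E-b+a$, which is again a largest feasible set, and repeat while possible. If $o_j\in\{1,\dots,k\}$ is the position of $C_j$ under $\prec$, each exchange changes $\sum_j(kf_j^2+o_jf_j)$ by
\[
2k(f_i+1-f_j)+o_i-o_j<0 .
\]
Hence the process stops after polynomially many exchanges.

It remains to prove \eqref{eq:priority}. Note that each circuit $Z(c,Y_E)$ equals $Z(c,Y)$, so Lemma~\ref{lem:realization}(c) applies to it.

\emph{Case 1: $C_i$ is saturated.} At most $\sigma_j\le|Y_E\cap N_i|+\ind{j\prec i}$ agents of $N_j$ attract an agent of $E$. If their number exceeds $|Y_E\cap N_i|$, put one of them in $D$.

\emph{Case 2: $C_i$ is unsaturated and $f_j\le f_i+\ind{j\prec i}$.} By (ii) and Lemma~\ref{lem:realization}(c), agents of $F$ are attracted only by agents of $Y_E\cap F$. There are $f_j$ of these in $N_j$; if $f_j>f_i$, put one of them in $D$. The left side of \eqref{eq:priority} is then at most $f_i+|(E\setminus F)\cap N_i|$, which equals $|Y_E\cap N_i|$ by (i).

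\emph{Case 3: $C_i$ is unsaturated and $f_j>f_i+\ind{j\prec i}$.} As no exchange is possible, $Z(a,Y_E)$ is disjoint from $N_j$ for each $a\in(E\cap N_i)\setminus Y_E$. By Lemma~\ref{lem:realization}(c), no agent of $N_j$ attracts such an $a$. So $D=\emptyset$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:specific}]
Choose integers $\sigma_1\ge\dots\ge\sigma_k\ge\sigma_1-1$ with sum $r$; they lie between $0$ and $n$. Apply Lemma~\ref{lem:priority} to $T$ with these numbers and the order $C_1\prec\dots\prec C_k$. Extend $Y_T$ to a set $S$ with $|S\cap N_j|=\sigma_j$ for all $j$. Then apply the lemma to $L$ with the reverse order and all bounds equal to $n$, so that $Y_L$ is a base of $L$. Output a realization of the plan $(Y,S)$, where $Y=Y_T\cup Y_L$.

The allocation is balanced and inter-EF1, and $|G_j|=qn+\sigma_j$. The condition on attracting agents in Lemma~\ref{lem:priority} is trivial for $L$, and it holds for $T$ by Lemma~\ref{lem:realization}(b).

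Fix $i\ne j$ with $G_j\neq\emptyset$. Since the two orders are opposite, the two sets $D$ together contain at most one agent $b$. If there is such an agent and $A_b\neq\emptyset$, replace $A_b$ by $A_b^-$. Otherwise delete any good from $B_j$; an agent with an empty bundle attracts nobody. At most $|G_i|$ goods remain. By Lemma~\ref{lem:realization}(a) and \eqref{eq:priority}, any matching of $N_i$ to the resulting bundles gives at most $\sum_{a\in N_i}x_a+|Y\cap N_i|$ goods to agents who like them. If $l$ and $d$ are the parameters of $C_i$, the welfare of the matching is therefore at most
\[
l\,|G_i|+d\sum_{a\in N_i}(x_a+y_a)\le W_i .\qedhere
\]
\end{proof}

\section{Inter-fairness via prices: Agents with personalized bivalued preferences}\label{sec:prices}

This section proves our main result.

\begin{theorem}\label{thm:main}
For personalized bivalued agents and bundle-based (realized or potential) centers, a balanced \both\ allocation always exists. For every fixed number of centers, it can be computed in polynomial time.
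\end{theorem}

\subsection{Necessity for a new approach}

The algorithm of Section~\ref{sec:matroid} looks only at the sets $H_a$. With personalized values, no such algorithm can work.

\begin{example}
Take three goods and two centers with three agents each. In each center, the $t$-th agent likes only the $t$-th good, and all low values are $0$. In any allocation, some center receives two goods $g,g'$. In the other center, let the agents who like $g$ and $g'$ have high value $2$, and let the third agent have high value $1$. This center has value at most $1$ for itself. It values the first center at $2$ or more after any one deletion.
\end{example}

For item-based centers, personalized values rule out existence altogether.

\begin{theorem}\label{thm:item}
For every integer $c\ge1$ there is an instance with personalized bivalued agents, all with $l_a=0$, in which no allocation is both inter-EF$c$ and EF$c$ for item-based (realized or potential) centers.
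\end{theorem}

\begin{proof}
Let $q=8c$, $n=2^{q+1}q^3$, $k=2^n$ and $m=qkn$. Split the goods into $n$ blocks of size $qk$. There is one center for each set $U$ of blocks. Let $M_U$ be the union of these blocks, and fix $0<\delta<1/m$. In center $U$, one agent values the goods outside $M_U$ at $1$, and the other $n-1$ agents value the goods of $M_U$ at $\delta$. All other values are $0$. The item-based potential value of this center for a set $X$ is $|X\setminus M_U|+\delta|X\cap M_U|$.

Suppose that an allocation satisfies both requirements, and put $\rho_U=\max_{b\in N}|A_b\cap M_U|$. Since $\delta m<1$, EF$c$ for the centers gives $|G_U\setminus M_U|\ge|G_{U'}\setminus M_U|-c$ for every $U'$. Averaging over $U'$ yields $|G_U\setminus M_U|\ge|M\setminus M_U|/k-c$. Inter-EF$c$ gives $|G_U\cap M_U|\ge(n-1)(\rho_U-c)$. Add these two bounds and take expectations over a uniformly random $U$:
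\[
qn\ \ge\ \frac{qn}{2}-c+(n-1)(\mathbb E\rho_U-c).
\]
Hence $\mathbb E\rho_U\le 5c+5c/(n-1)<6c$.

A bundle with at least $2q$ goods would give $\mathbb E\rho_U\ge q$, so there is none. As the average bundle size is $q$, at least $kn/q$ bundles have $q$ or more goods. Choose a set of $q$ goods from each of them. Each chosen set meets at most $q$ blocks, so it shares a block with at most $q^2k$ chosen sets, counting itself. We can therefore greedily select $n/q^3=2^{q+1}$ sets, no two of which meet a common block. These sets lie inside $M_U$ independently, each with probability at least $2^{-q}$. The probability that none does is at most $e^{-2}<1/4$. Thus $\mathbb E\rho_U\ge3q/4=6c$, a contradiction.
\end{proof}

\subsection{Bids, prices, and equilibria}

We return to bundle-based centers. Introduce an error term $\varepsilon_j$ for each center. Until the proof of Theorem~\ref{thm:main}, we assume that the \emph{parameters} $l_a,d_a$ $(a\in N)$ and $\varepsilon_1,\dots,\varepsilon_k$ are positive and algebraically independent over $\mathbb Q$. Let $\mathbb F$ be the field they generate.

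We set up a market for the two decisions in a plan. Membership in $S$ has a common price $p$, and membership of $a$ in $Y$ has a price $\pi_a$. Fix $\bar p>\max_a(l_a+d_a)$, and let
\[
\Delta=\Bigl\{w\in\mathbb R_{\ge0}^k:\sum_jw_j=1\Bigr\},\qquad \Omega=\Delta\times[0,\bar p].
\]
For $z=(w,p)\in\Omega$ and $a\in N_j$, write $w_a=w_j$. The \emph{bid} of $a$ is
\[
\beta_a=\begin{cases}w_ad_a&\text{if }a\in L,\\ \min\{w_ad_a,\ w_a(l_a+d_a)-p\}&\text{if }a\in T,\end{cases}
\]
and her price is
\[
\pi_a=\max\Bigl(\{0\}\cup\bigl\{\min_{e\in Z}\beta_e:\ Z\text{ is a circuit containing }a\bigr\}\Bigr).
\]
Both are continuous in $z$. The \emph{options} of $a$ are the pairs $(s,y)\in\{0,1\}^2$, except that $(0,1)$ is forbidden for top agents. The surplus of an option is
\[
\varphi_a(s,y)=s(w_al_a-p)+y(w_ad_a-\pi_a).
\]

\begin{definition}[State]
A \emph{state} at $z$ is a pair $(Y,S)$ in which $Y$ is an independent set maximizing $\sum_{a\in Y}\beta_a$, and
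\[
(Y\cap T)\cup\{a:w_al_a>p\}\ \subseteq\ S\ \subseteq\ (Y\cap T)\cup\{a:w_al_a\ge p\}.
\]
\end{definition}

We use the indicators $s_a,y_a$ for states as we did for plans. A state need not have $|S|=r$. Every point has a state, and the set of points at which a given pair is a state is closed.

\begin{lemma}\label{lem:prices}
Every state $(Y,S)$ has the following properties.
\begin{enumerate}
\item[(a)] If $\pi_a>0$, there is $c\notin Y$ such that $a\in Z(c,Y)$, $\beta_c=\pi_a$, and $\pi_b\ge\pi_a$ for all $b\in Z(c,Y)$.
\item[(b)] $\beta_a\ge\pi_a$ for $a\in Y$, and $\beta_a\le\pi_a$ for $a\notin Y$.
\item[(c)] $(s_a,y_a)$ maximizes $\varphi_a$ over the options of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the optimality of $Y$, all bids in $Y$ are nonnegative. Also, if $c\notin Y$ and $\beta_c>0$, then $Z(c,Y)$ exists and $\beta_c$ is its smallest bid. For such $c$,
\begin{equation}\label{eq:circuit}
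\beta_b\ge\beta_c\quad\text{and}\quad\pi_b\ge\beta_c\qquad\text{for all }b\in Z(c,Y).
\end{equation}

(a) Let $Z\ni a$ be a circuit whose smallest bid is $\pi_a>0$. Some $c\in Z\setminus Y$ has $a\in Z(c,Y)$. If $a\notin Y$, take $c=a$. If $a\in Y$ and there were no such $c$, then $Y-a$ would span $Z-a$ and hence $a$, which is impossible. Now $\beta_c\ge\pi_a$ because $c\in Z$, and \eqref{eq:circuit} gives the rest.

(b) For $a\in Y$, either $\pi_a=0\le\beta_a$, or (a) and \eqref{eq:circuit} apply. For $a\notin Y$, either $\beta_a\le0\le\pi_a$, or \eqref{eq:circuit} applies with $b=c=a$.

(c) The best surplus with $y=1$ minus the best surplus with $y=0$ equals $\beta_a-\pi_a$. This is clear for $a\in L$. For $a\in T$, the difference is $w_a(l_a+d_a)-p-\pi_a-\max\{0,w_al_a-p\}$, which is the same number. So $y_a$ is an optimal choice by (b). Given $y_a$, the choice $s_a$ is optimal by the definition of a state.
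\end{proof}

Define the \emph{default option} $(s^0_a,y^0_a)$ of agent $a$ at $z$ by
\[
y^0_a=\ind{\beta_a>\pi_a},\qquad s^0_a=\ind{\,w_al_a>p\ \text{ or }\ (a\in T\text{ and }\beta_a>\pi_a)\,}.
\]
These are indicators of open sets, so they are lower semicontinuous in $z$. Every state satisfies $s_a\ge s_a^0$ and $y_a\ge y_a^0$. An agent is \emph{marginal} in a state if $(s_a,y_a)\ne(s_a^0,y_a^0)$. The \emph{spending} of $C_j$ in a state and its \emph{default spending} are
\[
P_j=\varepsilon_jw_j+\sum_{a\in N_j}(ps_a+\pi_ay_a),\qquad
P^0_j=\varepsilon_jw_j+\sum_{a\in N_j}(ps^0_a+\pi_ay^0_a).
\]
Then $0\le P_j^0\le P_j$, and $P^0_j$ is lower semicontinuous. Moreover, in every state,
\begin{equation}\label{eq:zero}
w_j=0\quad\Longrightarrow\quad P_j=0 .
\end{equation}
To see this, let $w_j=0$ and $a\in N_j$. If $a\in Y$, then $0\le\pi_a\le\beta_a\le0$. If $a\in S$, then either $p\le w_al_a=0$, or $a\in Y\cap T$ and $0\le\beta_a\le-p$.

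\begin{definition}[Equilibrium]
A state is an \emph{equilibrium} if $\min_iP_i\ge\max_jP^0_j$.
\end{definition}

By lower semicontinuity, the set of points at which a given pair is an equilibrium is closed. In an equilibrium, $\min_iP_i\ge\max_j\varepsilon_jw_j>0$, so all weights are positive by \eqref{eq:zero}. In particular, the bids in $L$ are positive and $Y\cap L$ is a base of $L$.

The next lemma is the key to rounding. Each marginal agent forces an equation on the parameters, and so does each center \emph{without} a marginal agent. There is room for only $k+1$ equations.

\begin{lemma}\label{lem:count}
In an equilibrium at $z$, let $t_j$ be the number of marginal agents of $C_j$. Then
\[
\sum_{j=1}^k\max\{t_j,1\}\le k+1 .
\]
If some coordinate of $z$ is transcendental over $\mathbb F$, then $t_j\le1$ for all $j$.
\end{lemma}

\begin{proof}
Let $\tau=\min_iP_i$. We mark some parameters as follows.
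\begin{enumerate}
\item If $a$ is marginal and $y_a=y_a^0$, mark $l_a$. Here $s_a=1$ and $s_a^0=0$. So $a\notin Y\cap T$, and $l_a=p/w_a$.
\item If $a$ is marginal and $y_a\ne y_a^0$, mark $d_a$. Here $a\in Y$ and $\beta_a=\pi_a$. By Lemma~\ref{lem:prices}(a), either $\beta_a=0$ or $\beta_a=\beta_c$ for some $c\notin Y$. Solving for $d_a$ shows that it lies in $\mathbb Q(w,p,l_a)$ or in $\mathbb Q(w,p,l_a,l_c,d_c)$, respectively. In the second case $d_c$ is unmarked, because $c\notin Y$.
\item If $t_j=0$, mark $\varepsilon_j$. Here $\tau\le P_j=P_j^0\le\tau$, so $\varepsilon_j=\bigl(\tau-\sum_{a\in N_j}(ps_a+\pi_ay_a)\bigr)/w_j$.
\end{enumerate}
Let $\mathbb F_0$ be the field generated by the unmarked parameters, and let $\mathbb F_1=\mathbb F_0(w,p,\tau)$. By the first item, $\mathbb F_1$ contains all $l_a$. By the second, it then contains all $d_a$, and hence all bids and prices. By the third, it contains all $\varepsilon_j$. Thus $\mathbb F_0\subseteq\mathbb F\subseteq\mathbb F_1$.

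The transcendence degree of $\mathbb F$ over $\mathbb F_0$ is the number of marked parameters, namely $\sum_j\max\{t_j,1\}$. That of $\mathbb F_1$ over $\mathbb F_0$ is at most $k+1$, because the weights sum to one. This proves the inequality. If a coordinate of $z$ is transcendental over $\mathbb F$, then $\mathbb F_1$ has positive transcendence degree over $\mathbb F$. In that case $\sum_j\max\{t_j,1\}\le k$, so every $t_j$ is at most one.
\end{proof}

\subsection{From equilibria to fair allocations}

We do not require an equilibrium with $|S|=r$. It is enough that $S$ can be filled up to size $r$ while no center has more than one member of $S$ beyond its default number. Put
\[
n_j^0=\sum_{a\in N_j}s^0_a,\qquad \nu(z)=\sum_{j=1}^k\min\{n,\ n^0_j+1\}.
\]
The function $\nu$ is lower semicontinuous.

\begin{lemma}\label{lem:fixed}
There are a point $z\in\Omega$ and an equilibrium $(Y,S)$ at $z$ such that $|S|\le r\le\nu(z)$ and every center has at most one marginal agent.
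\end{lemma}

\begin{proof}
Let $\Gamma_j$ be the set of points at which some state has $P_j=\min_iP_i$. These sets are closed and cover $\Omega$. By \eqref{eq:zero}, $\Gamma_j$ contains every point with $w_j=0$. Put $\Gamma=\bigcap_j\Gamma_j$.

Every $z\in\Gamma$ has an equilibrium. Indeed, take a state at $z$ that maximizes $\min_iP_i$, and let $\tau$ be this maximum. For each $j$, there is a state in which $C_j$ spends the least, and hence at most $\tau$. So $P_j^0\le\tau$.

Consider the closed sets
\begin{align*}
\Gamma^-&=\{z\in\Gamma:\ \nu(z)\le r-1\ \text{ or }\ p=\bar p\},\\
\Gamma^+&=\{z\in\Gamma:\ \text{some equilibrium at $z$ has }|S|\ge r+1\}.
\end{align*}
They are disjoint. At $p=\bar p$, all top bids are negative and every state has $S=\emptyset$. Also, every equilibrium satisfies
\[
|S|\le\sum_j\min\{n,\ n_j^0+t_j\}\le\nu(z)+\sum_j\bigl(\max\{t_j,1\}-1\bigr)\le\nu(z)+1
\]
by Lemma~\ref{lem:count}. Note further that every $z\in\Gamma$ with $p=0$ lies in $\Gamma^+$: its weights are positive, so its equilibria have $S=N$, and $kn\ge r+1$.

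By Urysohn's lemma, there is a continuous $\psi:\Omega\to[0,1]$ that is $0$ on $\Gamma^-$ and $1$ on $\Gamma^+$. For $\lambda\in(0,1)$, the correspondence
\[
z\ \longmapsto\ \Bigl(\argmin_{w'\in\Delta}\sum_jw'_j\operatorname{dist}(z,\Gamma_j)\Bigr)\times\Bigl(\argmax_{p'\in[0,\bar p]}\ p'\,(\psi(z)-\lambda)\Bigr)
\]
on the compact convex set $\Omega$ has a closed graph and nonempty convex values. By Kakutani's theorem~\cite{K41}, it has a fixed point $z_\lambda=(w,p)$.

If $w_j>0$, then $\operatorname{dist}(z_\lambda,\Gamma_j)=\min_i\operatorname{dist}(z_\lambda,\Gamma_i)=0$. If $w_j=0$, then $z_\lambda\in\Gamma_j$ as well. Thus $z_\lambda\in\Gamma$. If $\psi(z_\lambda)<\lambda$, then $p=0$, so $\psi(z_\lambda)=1$. If $\psi(z_\lambda)>\lambda$, then $p=\bar p$, so $\psi(z_\lambda)=0$. Both are contradictions, and therefore $\psi(z_\lambda)=\lambda$.

It follows that $\Gamma\setminus(\Gamma^-\cup\Gamma^+)$ is uncountable. Only countably many real numbers are algebraic over $\mathbb F$, so this set contains a point $z$ with a coordinate transcendental over $\mathbb F$. Any equilibrium at $z$ has $|S|\le r\le\nu(z)$. By Lemma~\ref{lem:count}, it has at most one marginal agent per center.
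\end{proof}

\begin{lemma}\label{lem:generic}
There are a plan and agents $b_j\in N_j$, one for each center, such that every realization of the plan satisfies
\[
v_{C_i}(B_j^-)\le W_i+\varepsilon_i\qquad\text{for all }i,j,
\]
where $B_j^-$ is $B_j$ with $A_{b_j}$ replaced by $A_{b_j}^-$. At some point of $\Omega$, the plan gives all but at most $2k$ agents their default options.
\end{lemma}

\begin{proof}
Take $z$ and $(Y,S)$ from Lemma~\ref{lem:fixed}.

\emph{Step 1: completing the plan.} Each center has $|S\cap N_j|\in\{n_j^0,n_j^0+1\}$. So exactly $\nu(z)-|S|$ centers satisfy $|S\cap N_j|=n_j^0<n$. Choose $r-|S|$ of them, and add one agent of each to $S$. If the center has a marginal agent outside $S$, add her; otherwise add any of its agents outside $S$. Call the resulting set $S'$, with indicators $s'_b$. Then $(Y,S')$ is a plan.

Put $\kappa_b=ps'_b+\pi_by_b$ and $\kappa_b^0=ps_b^0+\pi_by_b^0$. We claim that each center has an agent $b_j$ with
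\begin{equation}\label{eq:cost}
\sum_{b\in N_j-b_j}\kappa_b\ \le\ \sum_{b\in N_j}\kappa_b^0\ \le\ P_j^0 .
\end{equation}
If at most one agent of $N_j$ differs from her default option in $(Y,S')$, let $b_j$ be that agent, or any agent if there is none. Otherwise exactly two differ: a marginal agent $a\in S$, and an added agent $e$. Since an agent was added, $|S\cap N_j|=n_j^0$, and so $s_a^0=s_a=1$. Hence $\kappa_a^0\ge p=\kappa_e-\kappa_e^0$, and $b_j=a$ satisfies \eqref{eq:cost}.

\emph{Step 2: bounding values by prices.} Fix a realization of $(Y,S')$. For each agent $a$, let
\[
u_a=w_a(ql_a+x_ad_a)+\varphi_a(s_a,y_a).
\]
Her bundle has at least $q+s_a$ goods, and she likes at least $x_a+y_a$ of them. Therefore
\begin{equation}\label{eq:own}
w_av_a(A_a)\ge u_a+ps_a+\pi_ay_a .
\end{equation}
By Lemma~\ref{lem:realization}(a) and $\varphi_a(s_a,y_a)\ge\varphi_a(0,0)=0$, we also have
\begin{equation}\label{eq:minus}
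w_av_a(A_b^-)\le u_a\qquad\text{for all }a,b .
\end{equation}

Next, fix $a$ and $b$, and let $y=\ind{b\text{ attracts }a}$. By Lemma~\ref{lem:realization}(a) and (b), $|A_b\cap H_a|\le x_a+y$ and $(s_b',y)$ is an option of $a$. Moreover, $\pi_ay\le\pi_by_b$. Indeed, if $y=1$ and $\pi_a>0$, take the circuit $Z(c,Y)$ of Lemma~\ref{lem:prices}(a). Lemma~\ref{lem:realization}(c) puts $b$ in $Y\cap Z(c,Y)$, so $y_b=1$ and $\pi_b\ge\pi_a$. Using Lemma~\ref{lem:prices}(c), we obtain
\begin{equation}\label{eq:other}
w_av_a(A_b)\le w_a(ql_a+x_ad_a)+\varphi_a(s'_b,y)+ps'_b+\pi_ay\le u_a+\kappa_b .
\end{equation}

\emph{Step 3: summing over a center.} Take an optimal matching of $N_i$ to the bundles of $B_j^-$. Apply \eqref{eq:minus} to the agent matched to $A_{b_j}^-$ and \eqref{eq:other} to the others. Then \eqref{eq:cost}, the equilibrium condition and \eqref{eq:own} give
\[
w_i\,v_{C_i}(B_j^-)\ \le\ \sum_{a\in N_i}u_a+P_j^0\ \le\ \sum_{a\in N_i}u_a+P_i\ \le\ w_i(W_i+\varepsilon_i).
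\]
Dividing by $w_i>0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Now let $l_a,d_a\ge0$ be arbitrary. There are finitely many allocations, so there is $\eta>0$ with the following property. If an allocation is not EF1 for bundle-based realized centers, then some $i\ne j$ with $G_j\ne\emptyset$ satisfy $v_{C_i}(B_j\setminus g)>W_i+\eta$ for all $g\in G_j$.

Let $\delta=\eta/(4m+1)$. Keep the sets $H_a$, increase each $l_a$ and $d_a$ by an amount in $(0,\delta)$, and choose $\varepsilon_j\in(0,\delta)$, in such a way that the parameters are algebraically independent. This is possible because each successive choice has to avoid only countably many numbers. Plans and realizations do not change.

Take a realization of the plan from Lemma~\ref{lem:generic}. It is balanced, and it is inter-EF1 in the original instance by Lemma~\ref{lem:realization}(a). The perturbation changes the value of any bundling by at most $2m\delta$. So, in the original instance,
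\[
v_{C_i}(B_j^-)\le W_i+(4m+1)\delta=W_i+\eta\qquad\text{for all }i,j .
\]
The bundling $B_j^-$ arises from $B_j$ by deleting at most one good, and deleting a good never increases its value. By the choice of $\eta$, the allocation is EF1 for the centers. The running time is established in Appendix~\ref{app:time}.
\end{proof}

\begin{remark}
The binary algorithm of~\cite{DFIMM26} is also Pareto optimal for the agents. If all $l_a=0$, Theorems~\ref{thm:specific} and~\ref{thm:main} hold with Pareto optimality in place of their guarantees on sizes. Add dummy goods until $q$ exceeds the original number of goods, and discard them at the end. Then $x_a\le|H_a|<q$ for all $a$, so every liked good lies outside $M_q$ and goes to an agent who likes it. The allocation therefore maximizes $\sum_{a:d_a>0}v_a(A_a)/d_a$.
\end{remark}

\section{Discussion}

For personalized bivalued agents in equally sized centers, \both\ allocations always exist in the two bundle-based variants, and they may fail to exist in the two item-based variants. We close with three directions.

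\begin{enumerate}
\item {\bf Arbitrary additive valuations.} For bundle-based centers with $n\ge3$, we obtain only the factor $1/2$ of Theorem~\ref{thm:additive}. Our exact argument relies on each tie in the market being accounted for by one marginal agent. Already with three values, one tie can involve a long cycle of exchanges that affects many agents of the same center.

\item {\bf Many centers.} We do not know whether the allocation of Theorem~\ref{thm:main} can be found in polynomial time when $k$ is part of the input.

\item {\bf Few item-based centers.} The instances of Theorem~\ref{thm:item} are very large. It would be useful to know the smallest number of centers for which \both\ can fail under item-based potential valuations.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ACIW22} H. Aziz, I. Caragiannis, A. Igarashi, and T. Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

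\bibitem{BKV18} S. Barman, S. K. Krishnamurthy, and R. Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.

\bibitem{BCEZ19} N. Benabbou, M. Chakraborty, E. Elkind, and Y. Zick. Fairness towards groups of agents in the allocation of indivisible items. In \emph{IJCAI}, 2019.

\bibitem{CRDS26} B. Cookson, J. de Raaij, M. Dupr\'e la Tour, and N. Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem{DFIMM26} A. Deligkas, M. Fasoulakis, S. D. Ioannidis, A. Mancho, and E. Markakis. Delegated fair division. arXiv:2607.27743, 2026.

\bibitem{HLLT06} N. J. A. Harvey, R. E. Ladner, L. Lov\'asz, and T. Tamir. Semi-matchings for bipartite graphs and load balancing. \emph{Journal of Algorithms}, 59(1):53--78, 2006.

\bibitem{IM25} A. Igarashi and F. Meunier. Fair and efficient allocation of indivisible items under category constraints. arXiv:2503.20260, 2025.

\bibitem{K41} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8(3):457--459, 1941.

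\bibitem{KM26} Y. Kawase and R. Mahara. Fair and efficient balanced allocation for indivisible goods. arXiv:2603.05956, 2026.

\bibitem{LBBM25} M. Lucet, N. Benabbou, A. Beynier, and N. Maudet. Multilevel fair allocation with matroid-rank preferences. arXiv:2512.24105.

\bibitem{LBBM26} M. Lucet, N. Benabbou, A. Beynier, and N. Maudet. Multilevel fair allocation under additive preferences. arXiv:2608.24400, 2026.

\bibitem{M25} R. Mahara. Existence of fair and efficient allocation of indivisible chores. arXiv:2507.09544, 2025.

\bibitem{STZ23} J. Scarlett, N. Teh, and Y. Zick. For one and all: Individual and group fairness in the allocation of indivisible goods. arXiv:2302.06958, 2023.

\bibitem{S03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{VZ23} V. Viswanathan and Y. Zick. Yankee Swap: A fast and simple fair allocation mechanism for matroid rank valuations. In \emph{AAMAS}, 2023.

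\end{thebibliography}

\appendix

\section{Missing Proof from Section~\ref{sec:prices}}\label{app:time}

We prove the running time claim of Theorem~\ref{thm:main}. Let $k$ be fixed.

\emph{Listing the default options.} Consider a perturbed instance. We have $y_a^0=1$ exactly when $\beta_a>0$ and $a$ is not spanned by the other agents with bid at least $\beta_a$. Hence the default options at $(w,p)$ can be computed in polynomial time from the weak order of the linear forms
\[
0,\qquad p,\qquad w_al_a,\qquad w_ad_a,\qquad w_a(l_a+d_a)-p\qquad(a\in N).
\]
The possible weak orders correspond to faces of an arrangement of $O((kn)^2)$ hyperplanes in $\mathbb R^{k+1}$, so there are $(kn)^{O(k)}$ of them. We list them by inserting the hyperplanes one at a time and keeping the feasible sign vectors. By Helly's theorem, a sign vector is feasible if and only if every set of at most $k+2$ of its constraints is feasible. Fourier--Motzkin elimination decides each such subsystem from the signs of constantly many polynomials of constant degree in its coefficients.

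\emph{Simulating the perturbation.} Treat the amounts added to the numbers $l_a$ and $d_a$ as symbols $1\gg\delta_1\gg\dots\gg\delta_{2kn}>0$. Each polynomial above has constant degree and involves constantly many symbols, so it can be expanded in polynomial time. If it is not identically zero, give it the sign of its dominant term. Only finitely many polynomials are examined. Their assigned signs are therefore correct on an open set of positive real vectors that contains arbitrarily small vectors. This open set contains a perturbation that is admissible in the proof of Theorem~\ref{thm:main}. The list we compute includes all profiles of default options for that perturbation.

\emph{Finding the allocation.} For each listed profile, try all ways of changing the options of at most $2k$ agents. Whenever the result is a plan, compute a realization and test EF1 for the centers in the original instance, using maximum-weight matchings. There are polynomially many candidates. By Lemma~\ref{lem:generic} and the existence part of Theorem~\ref{thm:main}, one of the candidate plans passes the test in every realization. All realizations are balanced and inter-EF1, so we may output the first one that passes. \qed

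\end{document}
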